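# Optimal Ex-Post Guarantees in Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-distribution learning over $k$ distributions and a class of VC dimension $d$ can be carried out with about $(d+k)/\varepsilon^2$ samples. The output, however, is a lottery over hypotheses, and only its mean risk is controlled. We determine what can be promised about the hypothesis that is actually drawn. Up to logarithmic factors, bounding the $L^p$ norm of its excess risk by $\varepsilon$ on each distribution takes $(d+k)/\varepsilon^2$ samples when $p\le2$, and $\big(k+d\min\{k^{1-2/p},\varepsilon^{2-p}\}\big)/\varepsilon^2$ samples when $p>2$. The known guarantee can thus be strengthened from the mean to the second moment at no cost, and no further. We also find the optimal tail bound. The lower bounds hold for *every* hypothesis class and allow improper learners. At the endpoint $p=\infty$, where a single classifier is required, every class needs $\Omega\big(dk/(\varepsilon^2\log(2+d/k))\big)$ samples under mild conditions. We show that this logarithm is necessary for the class of all functions on $d$ points.

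## 1 Introduction

In multi-distribution learning (MDL), one model has to serve $k$ populations. A learner samples on demand from unknown distributions $\mathcal D_1,\dots,\mathcal D_k$, which we call *sources*. Let $L_i(f)$ be the error rate of a classifier $f$ on $\mathcal D_i$. For a hypothesis class $\mathcal H$ of VC dimension $d$, the benchmark is $\mathsf{OPT}=\min_{h\in\mathcal H}\max_iL_i(h)$.

Following Blum et al. (2017), Haghtalab et al. (2022) and Awasthi et al. (2023), Zhang et al. (2024) showed that $\widetilde O((d+k)/\varepsilon^2)$ samples suffice to find a distribution $\pi$ over $\mathcal H$ with

$$\max_i\ \mathbb E_{f\sim\pi}[L_i(f)]\le\mathsf{OPT}+\varepsilon. \tag{1}$$

This sample size is optimal up to logarithms. Peng (2024) concurrently obtained a slightly larger bound.

Often a single $f\sim\pi$ is drawn and then deployed. Population $i$ then bears the *ex-post excess risk*

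$$\mathsf{ex}_i(f):=\big(L_i(f)-\mathsf{OPT}\big)_+ .$$

There are two natural ways to ask that it be small.

- *Moment guarantees.* For a given $p\in[1,\infty]$, require
$$\max_i\|\mathsf{ex}_i\|_{L^p(\pi)}\le\varepsilon. \tag{2}$$
The case $p=1$ already implies (1). The case $p=\infty$ amounts to finding one classifier that is $\varepsilon$-optimal on all sources.

- *Tail guarantees.* For a given $\beta$, require
$$\max_i\ \pi\{f:\mathsf{ex}_i(f)>\varepsilon\}\le\beta. \tag{3}$$

**What prior results leave open.** Guarantee (1) implies neither (2) nor (3). Take $k=2$ and three hypotheses with risk vectors $(0,0.9)$, $(0.9,0)$ and $(0.5,0.5)$, so that $\mathsf{OPT}=0.5$. On every mixture of the sources, one of the first two hypotheses has risk at most $0.45$. An algorithm that averages accurate best responses, such as that of Zhang et al. (2024), therefore never selects the third. One of the two populations then has excess risk $0.4$ with probability at least $1/2$, however many samples are drawn. Larsen et al. (2024) drew attention to this gap between a lottery and a draw from it.

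To our knowledge, the only general bound available for (2) or (3) is $\widetilde O(dk/\varepsilon^2)$, from uniform convergence on each source. In the other direction, Zhang et al. (2024, Theorem 2) constructed one class for which returning a single member of $\mathcal H$ takes $\Omega(dk/\varepsilon^2)$ samples. Their instance has exponentially many points, and a constant classifier outside $\mathcal H$ solves it with no samples. It leaves other classes and improper learners unaddressed.

> **Question:** *How strong an ex-post guarantee is compatible with $\widetilde O((d+k)/\varepsilon^2)$ samples, and does the answer depend on the hypothesis class?*

**Our main contributions.** Let $\mathsf{SC}_p$ and $\mathsf{SC}^{\mathsf{tail}}_\beta$ be the sample complexities of (2) and (3) for the class $\mathcal H$.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $\mathcal H$ be any class of VC dimension $d\ge2$, let $k\ge1$, and let $\varepsilon\le c/\log(2dk)$. For each fixed $p\in[1,\infty]$,*

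$$\mathsf{SC}_p=\begin{cases}\widetilde\Theta\Big(\dfrac{d+k}{\varepsilon^2}\Big), & 1\le p\le 2,\\[3mm] \widetilde\Theta\Big(\dfrac{k+d\min\{k^{1-2/p},\,\varepsilon^{2-p}\}}{\varepsilon^2}\Big), & 2<p\le\infty.\end{cases}$$

*For every $\beta\in(0,1/9]$,*

$$\mathsf{SC}^{\mathsf{tail}}_\beta=\widetilde\Theta\Big(\frac{k+d\min\{k,1/\beta\}}{\varepsilon^2}\Big).$$

*The upper bounds are attained by distributions over $\mathcal H$. The lower bounds apply to distributions over arbitrary classifiers.*

In particular, the price of per-population confidence $1-\beta$ grows like $1/\beta$ rather than $\log(1/\beta)$, until it reaches the cost of learning each source separately.

| Paper | Guarantee | Bound | Scope |
|---|---|---|---|
| Zhang et al. (2024) | mean | $(d+k)/\varepsilon^2$ | upper bound |
| Zhang et al. (2024) | one member of $\mathcal H$ | $dk/\varepsilon^2$ | lower bound, one class |
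| **Theorem 1** | $L^p$, $p\le2$ | $(d+k)/\varepsilon^2$ | tight, every class |
| **Theorem 1** | $L^p$, $p>2$ | $(k+d\min\{k^{1-2/p},\varepsilon^{2-p}\})/\varepsilon^2$ | tight, every class |
| **Theorem 1** | tail $\beta$ | $(k+d\min\{k,1/\beta\})/\varepsilon^2$ | tight, every class |

*Table 1. Sample complexity of MDL, with logarithmic factors omitted.*

At $p=\infty$ we also track the logarithms.

- *No class is easy.* Theorem 3 shows that finding one good classifier, proper or not, takes
$$\Omega\Big(\frac{d}{\varepsilon^2}\Big(1+\frac{k}{\log(2+d/k)}\Big)\Big) \tag{4}$$
samples for every class. When $k\ge d$, within the range of that theorem, sampling all sources equally is therefore optimal up to a constant. Larsen et al. (2024) asked for a sample- and oracle-efficient deterministic learner. The bound rules out the rate $\widetilde O((d+k)/\varepsilon^2)$ even for a learner with unlimited computation that is tailored to one class.

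- *The logarithm is necessary.* Theorem 4 attains (4) for the class of all functions on $d$ points when $d/k$ is large. For this class, up to about $\log d$ sources cost no more than one, up to a constant.

**Related work.** Larsen et al. (2024) proved that deterministic MDL is computationally hard for every class with efficiently findable shattered sets. They also derandomized (1) when all sources share one conditional label distribution. We borrow their ideas of encoding linear constraints as sources and of rounding points of small mass independently.

Hanashiro et al. (2026) proved an $\Omega(k\sqrt d/\varepsilon)$ bound under Massart noise against a stronger benchmark, the Bayes error of each individual source. Like us, they use reductions that hide a testing problem in one unknown source. Lu et al. (2026) found a polynomial cost of determinism in a different problem, calibrated multiaccuracy. Section 4 credits the other techniques we use.

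**Notation.** We write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$. The probability simplex is $\Delta(k)$. Tildes hide factors polylogarithmic in $d$, $k$ and $1/\varepsilon$, which may depend on $p$. All other implied constants are universal.

## 2 Problem formulation

Labels lie in $\{\pm1\}$, and $L_i(f)=\mathbb P_{(x,y)\sim\mathcal D_i}\{f(x)\ne y\}$. We let $h^\star\in\mathcal H$ attain $\mathsf{OPT}$ and make the usual measurability assumptions.

A learner with budget $n$ draws at most $n$ samples on every instance, choosing each source in light of the earlier samples. It returns a finitely supported distribution $\pi$ over classifiers. The quantities $\mathsf{SC}_p$ and $\mathsf{SC}^{\mathsf{tail}}_\beta$ are the least budgets for which (2) and (3), respectively, can be met with probability at least $3/4$ on every instance.

It is often convenient to use the *gain*

$$G_i(f):=\mathbb E_{\mathcal D_i}[yf(x)]=1-2L_i(f).$$

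The gain is linear in $f$ and extends to functions with values in $[-1,1]$.

## 3 Algorithm

For each source, the algorithm keeps a training set, a small holdout set and a counter. In each round it picks the most optimistic hypothesis that the training data cannot rule out. Each counter accumulates the squared excess risk seen on its source. When a counter fills, that source's training set is doubled.

> **Algorithm 1: optimistic doubling for MDL.**
>
> **Input:** a class $\mathcal H$ of VC dimension at most $d$, and $\varepsilon,\sigma,\delta\in(0,1/2)$.
>
> **Parameters:** for a large universal constant $C_0$,
> $$J=\Big\lceil C_0\log\frac{dk}{\varepsilon\sigma\delta}\Big\rceil,\quad n_0=\Big\lceil\frac J{\varepsilon^2}\Big\rceil,\quad \Gamma=16dJ^2,\quad T=\Big\lceil\frac{2(J+1)}{\sigma^2}\Big\rceil .$$
>
> **Initialization:** for each $i$, draw a training set of size $n_i=n_0$ and a holdout set of size $n_0$, and set $c_i=0$. Write $\widehat L_i$ and $\widetilde L_i$ for the error rates on the current training and holdout sets.
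>
> **For** $t=1,\dots,T$:
>
> 1. Choose $(h^t,v^t)\in\mathcal H\times[0,\infty)$ to minimize $v$ subject to
> $$\sum_{i=1}^k n_i\big(\widehat L_i(h)-v\big)_+^2\le\Gamma. \tag{5}$$
> Break ties by a fixed rule that uses only the training sets.
> 2. For each $i$, set $x_i^t=\big(\widetilde L_i(h^t)-v^t-3\varepsilon\big)_+$ and add $(x_i^t)^2$ to $c_i$.
> 3. For each $i$ with $c_i\ge1$, double $n_i$ by drawing new training samples, draw a fresh holdout set of size $n_0$, and reset $c_i$ to $0$.
>
> **Output:** the uniform distribution $\pi$ on $h^1,\dots,h^T$.

The minimum in line 1 exists because $\mathcal H$ has only finitely many empirical risk vectors.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 draws $O\big(dJ^3/\sigma^2+kJ^2/\varepsilon^2\big)$ samples and returns $\pi$ satisfying*

$$\max_i\ \mathbb E_{h\sim\pi}\Big[\big(L_i(h)-\mathsf{OPT}-5\varepsilon\big)_+^2\Big]\le\sigma^2 .$$

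Stopping the algorithm when it is about to exceed this sample size turns the bound into a budget.

**Remark 1.** Taking $\sigma=\varepsilon$ recovers (1), with $6\varepsilon$ in place of $\varepsilon$. This uses three logarithmic factors, compared with nine in Zhang et al. (2024). Their algorithm has two advantages: it is oracle-efficient, and it competes with the best randomized hypothesis. The example in Section 1 shows that no ex-post guarantee is possible against that benchmark.

## 4 A glimpse of the key ideas

### 4.1 Why two moments are free

A hypothesis that satisfies (5) may be poor on any one lightly sampled source, but it cannot be poor on many. Quantitatively, its excess risks obey $\sum_in_ix_i^2=\widetilde O(d)$. The same sum is the amortized number of samples that a round triggers in line 3. Each source doubles only logarithmically often, so its total squared excess over all rounds is logarithmic.

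The growing, reused training sets follow Zhang et al. (2024). Doubling on violated constraints is in the spirit of Clarkson (1995), and Peng (2024) also filters out implausible hypotheses. Reusing a holdout set until it raises an alarm is an idea from adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015).

### 4.2 Why further moments are not

All our lower bounds involving $d$ reduce to the cost of serving several sources with one classifier. To cover every class, the hard instance must fit on $d$ shattered points. It has three parts.

1. A *selector* forces every classifier to pay a toll on at least one candidate source. Only one hidden candidate offers enough gain to recover the toll, so the learner must find it.
2. The gain available on a block of points is an $\ell_1$ norm. We conceal it by *moment matching* (Lepski et al., 1999; Cai and Low, 2011). With one block of size about $d$, this loses a factor $\log d$, since $\ell_1$ norms can be estimated from sublinearly many samples (Valiant and Valiant, 2011; Jiao et al., 2018).
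3. To reduce this loss, we use about $\min\{d,k\}$ small blocks, attached to the edges of a sparse graph. Additional *guard* sources force the usable blocks to form a cut. The learner must then distinguish a planted cut from random edge signs. These look identical on any forest, as in lower bounds for MAX-CUT (Kapralov et al., 2015).

## 5 Analysis of the upper bounds

### 5.1 Key lemmas

We imagine all training samples and holdout sets as drawn in advance. Source $i$ is at *level* $j$ when $n_i=2^jn_0$.

The first lemma is a uniform convergence bound. Subtracting $\varepsilon$ inside each term is what keeps its right-hand side only polylogarithmic in $k$.

**Lemma 1.** *With probability at least $1-\delta/2$, for every assignment of levels in $\{0,\dots,J\}$ to the sources and every $h\in\mathcal H$,*

$$\sum_i n_i\big(|\widehat L_i(h)-L_i(h)|-\varepsilon\big)_+^2\le\Gamma .$$

*Proof.* See Appendix B.1.

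The second lemma says that the holdout sets stay accurate although they are reused.

**Lemma 2.** *With probability at least $1-\delta/2$, every estimate computed in line 2 satisfies $|\widetilde L_i(h^t)-L_i(h^t)|\le\varepsilon$.*

*Proof.* See Appendix B.2.

### 5.2 Proof of Theorem 2

Assume the conclusions of both lemmas. Let $n_i^t$ be the value of $n_i$ at the start of round $t$.

**Step 1: a single round.** Suppose all levels are at most $J$ at the start of round $t$. By Lemma 1, the pair $(h^\star,\mathsf{OPT}+\varepsilon)$ satisfies (5), so $v^t\le\mathsf{OPT}+\varepsilon$. We also have

$$\big(L_i(h^t)-v^t-\varepsilon\big)_+\le\big(\widehat L_i(h^t)-v^t\big)_++\big(|\widehat L_i(h^t)-L_i(h^t)|-\varepsilon\big)_+ .$$

Combining this with (5) and Lemma 1 gives

$$\sum_i n_i^t\big(L_i(h^t)-v^t-\varepsilon\big)_+^2\le4\Gamma. \tag{6}$$

Lemma 2 gives

$$\big(L_i(h^t)-\mathsf{OPT}-5\varepsilon\big)_+\le x_i^t\le\big(L_i(h^t)-v^t-2\varepsilon\big)_+ . \tag{7}$$

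**Step 2: bounding the levels.** If source $i$ doubles in round $t$, then $x_i^t>0$. By (6) and (7), this forces $n_i^t\varepsilon^2<4\Gamma$. Its level $j$ before doubling therefore satisfies $2^j<64dJ\le2^J$, so $j<J$. By induction, no level ever exceeds $J$, and Step 1 applies in every round.

**Step 3: accuracy.** The doublings of source $i$ split the rounds into at most $J+1$ epochs. Since $x_i^t\le1$, each epoch contributes less than $2$ to $\sum_t(x_i^t)^2$. Hence

$$\frac1T\sum_t(x_i^t)^2\le\frac{2(J+1)}T\le\sigma^2 .$$

The left inequality in (7) now gives the stated guarantee.

**Step 4: sample size.** A doubling of source $i$ draws $n_i\le n_ic_i$ training samples. The quantity $n_ic_i$ is the sum of $n_i^t(x_i^t)^2$ over the epoch just ended. By (6) and (7), all doublings together draw at most $4\Gamma T=O(dJ^3/\sigma^2)$ training samples. The initial training sets and all holdout sets add at most $k(J+2)n_0=O(kJ^2/\varepsilon^2)$. ∎

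### 5.3 Proof of the upper bounds in Theorem 1

It suffices to reach accuracy $6\varepsilon$. Take $\delta=1/8$.

*The case $p\le2$.* Apply Theorem 2 with $\sigma=\varepsilon$.

*The cases $p=\infty$ and $\beta<1/k$.* Apply Fact 1 (Appendix A) to each source and minimize the largest empirical risk. This uses $O(k(d+\log k)/\varepsilon^2)$ samples.

*The case $\beta\ge1/k$.* Apply Theorem 2 with $\sigma^2=\beta\varepsilon^2$, followed by Markov's inequality.

*The case $2<p<\infty$.* Put $M=\min\{k,\varepsilon^{-p}\}$ and $X=\varepsilon M^{1/p}\le1$. We first find a subclass $\mathcal H_0\ni h^\star$ on which all excess risks are at most $X$.

If $M<k$, then $X=1$ and we take $\mathcal H_0=\mathcal H$. Otherwise, Fact 1 estimates all risks to within $X/4$, with probability $7/8$, from

$$O\big(k(d+\log k)/X^2\big)=\widetilde O\big(dM^{1-2/p}/\varepsilon^2\big)$$

samples. We keep the hypotheses whose largest empirical risk is within $X/2$ of the minimum.

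Now run Algorithm 1 on $\mathcal H_0$, with fresh samples and $\sigma^2=\varepsilon^2/M^{1-2/p}$. Then

$$\mathbb E_\pi\big[(\mathsf{ex}_i-5\varepsilon)_+^p\big]\le X^{p-2}\sigma^2=\varepsilon^p .$$

The total cost is $\widetilde O\big((k+dM^{1-2/p})/\varepsilon^2\big)$, as required. ∎

## 6 Limitations shared by every class

The lower bounds rest on the following theorem.

**Theorem 3.** *There is a universal $c_1>0$ with the following property. Let $\mathcal H$ be any class of VC dimension $d\ge1/c_1$, let $1\le k\le2^{c_1d}$, and let $\varepsilon\le c_1/\log(d/k+k/d)$. Suppose a learner with budget $n$ returns a classifier $f$, not necessarily in $\mathcal H$, such that $\max_iL_i(f)\le\mathsf{OPT}+\varepsilon$ with probability at least $2/3$ on every instance. Then*

$$n=\Omega\Big(\frac{d}{\varepsilon^2}\Big(1+\frac{k}{\log(2+d/k)}\Big)\Big).$$

### 6.1 Proof of the lower bounds in Theorem 1

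**The term $k/\varepsilon^2$.** This is a standard testing argument. Take two shattered points $o$ and $z$. In the base instance, every source is uniform on $\{o,z\}$, with label mean $1/2$ at $o$ and $0$ at $z$. On this instance, some source $i$ is sampled at most $n/k$ times in expectation.

For $\xi\in\{\pm1\}$, change the label means of that source to $1/2-6\varepsilon$ and $6\varepsilon\xi$. The labeling $(f(o),f(z))=(1,\xi)$ has risk $3/8$ on every source, while $f(z)\ne\xi$ implies $L_i(f)\ge3/8+3\varepsilon$. Either guarantee therefore forces $\pi\{f(z)\ne\xi\}\le1/3$, which reveals $\xi$.

By the chain rule for KL divergence and Pinsker's inequality, both altered transcripts are within total variation distance $O(\varepsilon\sqrt{n/k})$ of the base transcript. They must be at distance at least $1/2$ from each other. Thus $n=\Omega(k/\varepsilon^2)$.

**The terms involving $d$.** If $d<1/c_1$ or $k>2^{c_1d}$, then $d=O(\log 2k)$ and the bound just proved suffices. Otherwise, set $t_0=c_1/\log(2dk)$ and take $c\le c_1/9$.

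Suppose that, for some integer $1\le K\le k$ and some $t\le t_0$, a learner achieves

$$\max_i\ \pi\{\mathsf{ex}_i>t\}\le\frac1{9K} \tag{8}$$

with probability $3/4$. Given $K$ sources, duplicate one of them until there are $k$, run the learner, and draw $f\sim\pi$. This $f$ is $t$-optimal on all $K$ sources with probability at least $\frac34\cdot\frac89=\frac23$. Theorem 3 yields $n=\widetilde\Omega(dK/t^2)$. It remains to choose $K$ and $t$.

- For the tail guarantee, take $t=\varepsilon$ and $K=\min\{k,\lfloor1/(9\beta)\rfloor\}$.
- For $p=\infty$, take $t=\varepsilon$ and $K=k$.
- For $p<\infty$, Markov's inequality gives (8) with $t=9\varepsilon K^{1/p}$, so $n=\widetilde\Omega(dK^{1-2/p}/\varepsilon^2)$. When $p\le2$, take $K=1$. When $p>2$, take
$$K=\min\big\{k,\lfloor(t_0/9\varepsilon)^p\rfloor\big\}\ge\tfrac12(t_0/9)^p\min\{k,\varepsilon^{-p}\}.$$

In each case $t\le t_0$, and the claimed bound follows. ∎

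### 6.2 Proof of Theorem 3

Taking all sources equal and applying Fact 2 gives $n=\Omega(d/\varepsilon^2)$. We may therefore assume that $k$ exceeds a large constant $k_0$ and prove only the second term. We choose a large constant $b_0$ first, then $k_0$, and finally $c_1$.

**Step 1: parameters and layout.** Set

$$v=\Big\lfloor\min\Big\{\frac k{128},\frac d{64b_0}\Big\}\Big\rfloor,\qquad m=16v,\qquad b=\Big\lfloor\frac d{4m}\Big\rfloor .$$

Then $4m\le k/2$ and $b_0\le b=O(1+d/k)$. Let $r$ be the least even integer with $2b\,2^{-r}\le10^{-3}$, so that $r=O(\log(2+d/k))$.

Let $q_1=\lfloor\min\{k,d\}/4\rfloor$ and $q_2=\dots=q_s=2$, where $s$ is maximal subject to $K:=q_1\cdots q_s\le k/2$. Then $K>k/4$ and $s=O(\log(2+k/d))$.

Put $\gamma=200\varepsilon$. Rescaling the measures of Fact 3 gives symmetric distributions $\nu_0,\nu_1$ on an interval $[-\Lambda,\Lambda]$, with $\Lambda=O(\gamma r)$. Their first $r$ moments agree, and for some $a\ge0$,

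$$\mathbb E_{\nu_0}|\theta|=a,\qquad\mathbb E_{\nu_1}|\theta|=a+\gamma .$$

Since $rs=O(\log(d/k+k/d))$, the assumption on $\varepsilon$ ensures that $s\Lambda\le1/12$.

Next, fix a multigraph $(V,E)$ with $v$ vertices and $m$ edges such that

$$\sum_{j\ge1}10^{-3j}\cdot\#\{\text{cycles of length }j\}\le0.04. \tag{9}$$

Loops and parallel pairs count as cycles. Such a multigraph exists: if all endpoints are drawn uniformly and independently, the expected number of $j$-cycles is at most $m^jv^j(2/v^2)^j=32^j$.

Inside a shattered set of size $d$, choose the following disjoint parts:

- an anchor point $o$;
- one point for each vertex of $V$;
- selector points $z_{l,u}$, for $l\in[s]$ and $1\le u<q_l$;
- two blocks $B_{e,+}$ and $B_{e,-}$, each of size $b$, for each edge $e$.

The union $B$ of the blocks has size $2mb\in[d/4,d/2]$. There are at most $d/4+\log_2k$ selector points, so all parts fit. Every labeling of these points is realized by $\mathcal H$.

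**Step 2: the sources.** Let $A(f)=A_0+\sum_{x\ne o}A_xf(x)$ be an affine function with $\|A\|:=|A_0|+\sum_x|A_x|\le1/4$, and let $\theta\in[-1,1]^B$. The source $\mathcal D(A,\theta)$ assigns mass as follows.

- It puts mass $1/4+A_0$ on $(o,+1)$, and mass $|A_x|$ on $(x,\operatorname{sgn}A_x)$ for each $x$.
- It spreads mass $1/2$ uniformly over $B$, with label mean $\theta_x$ at $x$.
- It puts the remaining mass on $o$, with a uniformly random label.

Writing $\langle\theta,f\rangle=|B|^{-1}\sum_{x\in B}\theta_xf(x)$, the gain on this source satisfies

$$G(f)\le\tfrac14+A(f)+\tfrac12\langle\theta,f\rangle,\qquad\text{with equality if }f(o)=1. \tag{10}$$

*Guards.* For each edge $e=uu'$ and each $\alpha,\alpha'\in\{\pm1\}$, include the source $\mathcal D(F/16,0)$, where

$$F(f)=1-\alpha f(u)-\alpha'f(u')+\frac1b\sum_{x\in B_{e,-\alpha\alpha'}}f(x).$$

Here $\|F\|\le4$. If $(f(u),f(u'))=(\alpha,\alpha')$, then $F(f)$ is the block average minus $1$. Otherwise $F(f)\ge0$.

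*Candidates.* Adopt the conventions $f(z_{l,0})=-1$ and $f(z_{l,q_l})=1$. For each of the $K$ indices $i=(i_1,\dots,i_s)\in\prod_l[q_l]$, define the toll

$$\tau_i(f)=\sum_{l=1}^s\frac{f(z_{l,i_l})-f(z_{l,i_l-1})}2-(s-1).$$

A sign sequence running from $-1$ to $1$ must step upward somewhere. Hence *every classifier has $\tau_i(f)=1$ for some $i$*. Conversely, if each sequence $l$ changes sign only at position $i_l$, then $\tau_i(f)=1$ and all other tolls are nonpositive. We then say that $f$ *selects* $i$.

Let $\lambda=a/2+15\gamma/32$, and note that $\lambda\le\Lambda$. Candidate $i$ is the source $\mathcal D(A^i,\theta^i)$, where

$$A^i=\frac\Lambda2-\frac{\Lambda+\lambda}2\,\tau_i$$

and $\theta^i\in[-\Lambda,\Lambda]^B$ is chosen below. This is a valid source, because $\|\tau_i\|\le2s$ gives $\|A^i\|\le3s\Lambda\le1/4$. From (10),

$$\tau_i(f)\le0\ \text{ and }\ f(o)=1\quad\Longrightarrow\quad G_i(f)\ge\tfrac14, \tag{11}$$

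$$\tau_i(f)=1\quad\Longrightarrow\quad G_i(f)\le\tfrac14+\tfrac12\big(\langle\theta^i,f\rangle-\lambda\big). \tag{12}$$

Equality holds in (12) when $f(o)=1$. We have used $4m+K\le k$ sources, and we fill the remaining slots with copies of a guard.

**Step 3: null and planted candidates.** For $\zeta\in\{\pm1\}^V$ and $e=uu'$, write $\zeta_e=\zeta_u\zeta_{u'}$. Given edge signs $\xi\in\{\pm1\}^E$, draw the coordinates of $\theta$ independently, from $\nu_1$ on each block $B_{e,\xi_e}$ and from $\nu_0$ on each block $B_{e,-\xi_e}$.

- Under the *null* prior, $\xi$ is uniform.
- Under the *planted* prior, $\xi_e=\zeta^\star_e$ for a uniform $\zeta^\star\in\{\pm1\}^V$.

Choose a candidate $i^\star$ uniformly. Draw $\theta^{i^\star}$ from the planted prior and every other $\theta^i$ from the null prior, all independently. Define

$$W(\theta,\zeta)=\frac1{|B|}\sum_{e\in E}\Big(\sum_{x\in B_{e,\zeta_e}}|\theta_x|+\sum_{x\in B_{e,-\zeta_e}}\theta_x\Big).$$

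This is the largest value of $\langle\theta,f\rangle$ among classifiers equal to $1$ on all the blocks $B_{e,-\zeta_e}$. The next two lemmas say that the priors give different values of $W$, yet are hard to tell apart from samples.

**Lemma 3.** *With probability at least $0.99$, we have $W(\theta^{i^\star},\zeta^\star)\ge\lambda$, and $W(\theta^i,\zeta)\le\lambda-\gamma/16$ for all $i\ne i^\star$ and all $\zeta$.*

*Proof.* See Appendix C.1.

**Lemma 4.** *Let $n_1=\lfloor|B|r/(11\Lambda^2)\rfloor$. For any candidate, the laws of its first $n_1$ samples under the null and planted priors are within total variation distance $0.08$.*

*Proof.* See Appendix C.2.

**Step 4: a good classifier reveals $i^\star$.** Assume the conclusion of Lemma 3. Consider the classifier that

- equals $1$ at $o$, equals $\zeta^\star$ on $V$, and selects $i^\star$;
- equals $\operatorname{sgn}\theta^{i^\star}$ on the blocks $B_{e,\zeta_e^\star}$, with $\operatorname{sgn}0=1$, and equals $1$ on the other blocks.

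By (10)–(12), its gain is at least $1/4$ on every source. Any $\varepsilon$-optimal $f$ therefore has all gains at least $1/4-2\varepsilon$.

Fix such an $f$ and let $\zeta=f|_V$. The guards force $f$ to have average at least $1-32\varepsilon$ on each block $B_{e,-\zeta_e}$. Since $\theta_xf(x)\le\theta_x+\Lambda(1-f(x))$, every $i\ne i^\star$ satisfies

$$\langle\theta^i,f\rangle\le W(\theta^i,\zeta)+16\Lambda\varepsilon\le\lambda-\gamma/32 .$$

If $\tau_i(f)=1$ for such an $i$, then (12) gives $G_i(f)\le1/4-\gamma/64<1/4-2\varepsilon$, a contradiction.

Let $\hat\imath$ be the first index at which the learner's output has toll $1$. We have shown that

$$\mathbb P\{\hat\imath=i^\star\}\ge0.99\cdot\tfrac23=0.66 .$$

**Step 5: finding $i^\star$ is expensive.** Let $\mathbb P_0$ be the law of the experiment in which all candidates are null. Let $\mathcal E_i$ be the event that the learner requests more than $n_1$ samples from candidate $i$, or that $\hat\imath=i$. This event depends on candidate $i$ only through its first $n_1$ samples. By Lemma 4 and the independence of the candidates,

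$$\mathbb P\{\hat\imath=i\mid i^\star=i\}\le\mathbb P_0(\mathcal E_i)+0.08 .$$

At most $1+n/n_1$ of the events $\mathcal E_i$ occur in any run. Averaging over $i$ gives

$$0.66\le\frac{1+n/n_1}K+0.08 .$$

Since $K$ is large, $n\ge Kn_1/2=\Omega\big(kd/(\varepsilon^2r)\big)$. Substituting $r=O(\log(2+d/k))$ completes the proof. ∎

## 7 Extension: the class of all functions

For $k\ge d$, uniform convergence matches Theorem 3 for every class. We now show that the logarithmic saving it permits for $k\ll d$ does occur.

**Theorem 4.** *There is a universal $c_2>0$ with the following property. Let $\mathcal H=\{\pm1\}^{[d]}$ with $d\ge2$. If $\varepsilon\le c_2/\log d$ and $d/k\ge\varepsilon^{-7}$, then*

$$\mathsf{SC}_\infty=\Theta\Big(\frac d{\varepsilon^2}\Big(1+\frac k{\log(d/k)}\Big)\Big).$$

Every classifier is proper for this class. The $\Omega(dk/\varepsilon^2)$ bound of Zhang et al. (2024) therefore cannot be extended to all classes without this logarithm, even for proper learners.

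*Proof.* The lower bound is Theorem 3. For the upper bound, we reach accuracy $O(\varepsilon)$ under the weaker assumption $d/k\ge\varepsilon^{-6}$. Rescaling $\varepsilon$ by a constant then proves the theorem. Taking $c_2$ small also makes $d$ as large as needed. Set

$$r=\tfrac14\log(d/k),\qquad n=\lceil d/(\varepsilon^2r)\rceil,$$

and note that $n\ge4d\log d/c_2^2$.

Let $q_i(x)$ be the mass of $x$ under $\mathcal D_i$, and let $\mu_i(x)=\mathcal D_i(x,1)-\mathcal D_i(x,-1)$. Then $G_i(f)=\sum_x\mu_i(x)f(x)$. A subscript $w\in\Delta(k)$ denotes the $w$-weighted average over sources.

**Step 1: pointwise estimates.** Draw $n$ samples from each source, and put $\bar q_i(x)=2\hat q_i(x)+1/d$. By Bernstein's inequality, with probability $0.99$, all empirical estimates $\hat q_i(x)$ and $\hat\mu_i(x)$ have error

$$O\Big(\sqrt{q_i(x)\log d/n}+\log d/n\Big).$$

Condition on such an outcome. Then $q_i\le\bar q_i$ and $\sum_x\bar q_i(x)=3$. By concavity of the square root, $|\hat\mu_w(x)-\mu_w(x)|=O\big(\sqrt{\bar q_w(x)\log d/n}\big)$ for every $w$. The Cauchy–Schwarz inequality gives

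$$\sum_{x\in S}|\hat\mu_w(x)-\mu_w(x)|=O(\varepsilon)\qquad\text{whenever }|S|\le4d/\log^2d. \tag{13}$$

**Step 2: only heavy points resist rounding.** Let $U=\{x:\max_i\bar q_i(x)>\varepsilon^2/\log d\}$. Its size is at most $3k\log d/\varepsilon^2\le d/\log^2d$.

Suppose $g\in[-1,1]^d$ takes values $\pm1$ on $U$. Round its other coordinates to $\pm1$, independently and without bias. We have $\sum_{x\notin U}\mu_i(x)^2\le\varepsilon^2/\log d$. By Hoeffding's inequality, no gain drops by more than $2\varepsilon$, except with probability $k/d^2$.

For $\zeta\in\{\pm1\}^U$, the minimax theorem gives

$$\Phi(\zeta):=\max_{g\in[-1,1]^d,\ g|_U=\zeta}\ \min_iG_i(g)=\min_{w\in\Delta(k)}\Big[\sum_{x\in U}\mu_w(x)\zeta_x+\sum_{x\notin U}|\mu_w(x)|\Big]. \tag{14}$$

**Step 3: labeling the heavy points.** Let $S_w=U\cup\{x:\bar q_w(x)>\log^2d/d\}$, so that $|S_w|\le4d/\log^2d$. By (13), plug-in estimates handle the terms of (14) in $S_w$, for all $\zeta$ at once. The next lemma handles the remaining terms.

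**Lemma 5.** *Draw a fresh $\mathrm{Poisson}(n)$ number of samples from each source. For each fixed $w$, these samples yield an estimate of $\sum_{x\notin S_w}|\mu_w(x)|$ with error $O(\varepsilon)$, except with probability $2d^{-2k}$.*

*Proof.* See Appendix D.

The bracket in (14) is $1$-Lipschitz in $w$ for the $\ell_1$ norm. The simplex has an $\varepsilon$-net in this norm of size at most $(3/\varepsilon)^k\le d^k$. Applying Lemma 5 on the net, with one shared sample, we estimate every $\Phi(\zeta)$ to within $O(\varepsilon)$, except with probability $2/d$. A maximizer $\hat\zeta$ of the estimates satisfies

$$\Phi(\hat\zeta)\ge\Phi(h^\star|_U)-O(\varepsilon)\ge1-2\,\mathsf{OPT}-O(\varepsilon).$$

**Step 4: labeling the remaining points.** By Step 2, the class $\mathcal H'=\{f:f|_U=\hat\zeta\}$ contains a classifier with worst-case risk at most $\mathsf{OPT}+O(\varepsilon)$. Apply Fact 4 to $\mathcal H'$ with $\delta=0.01$. This takes $O((d+k\log 2k)/\varepsilon^2)=O(d/\varepsilon^2)$ samples. Rounding the mean of the resulting distribution as in Step 2 gives an $O(\varepsilon)$-optimal classifier.

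We abort if the Poisson sample sizes sum to more than $2kn$, which has probability at most $1/n$. The total failure probability is below $1/4$, and the budget is $3kn+O(d/\varepsilon^2)$. ∎

## 8 Discussion

At the sample size of Zhang et al. (2024), the guarantee on the mean extends to the second moment of the ex-post excess risk. Every higher moment has a polynomial cost when $d$, $k$ and $1/\varepsilon$ are large and $d\ge k$. Up to logarithms, the VC dimension determines this cost for every class. For proper learning it does not determine the cost up to constants, as Theorem 4 and their lower bound together show.

Several questions remain. Algorithm 1 searches $\mathcal H$ directly, and we do not know whether an oracle-efficient algorithm can give the same guarantee. For finite $p$, our bounds differ by logarithmic factors. The lower bounds assume that $\varepsilon$ is at most inverse-logarithmic, except that Theorem 3 allows constant $\varepsilon$ when $k\asymp d$. Finally, Theorem 4 does not cover the range $1\ll d/k<\varepsilon^{-7}$.

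## Appendix A. Auxiliary results

**Fact 1** (Anthony and Bartlett, 1999, Chapter 4). *For one distribution and a class of VC dimension $d$, $O((d+\log(1/\delta))/t^2)$ samples make all empirical risks accurate to within $t$, with probability at least $1-\delta$.*

**Fact 2** (Anthony and Bartlett, 1999, Theorem 5.2). *For every class of sufficiently large VC dimension $d$ and all sufficiently small $\varepsilon$, finding an $\varepsilon$-optimal classifier for one distribution with probability $2/3$ requires $\Omega(d/\varepsilon^2)$ samples.*

The cited theorem assumes failure probability below $1/64$. The version above follows by running the learner five times and selecting an output with $O(1/\varepsilon^2)$ validation samples. The hard distributions lie on a shattered set, so improper learners are covered.

**Fact 3** (Cai and Low, 2011, Lemma 1, with Bernstein's bound on polynomial approximation of $|u|$). *For every even $r\ge2$, there are symmetric probability measures on $[-1,1]$ whose first $r$ moments agree and whose first absolute moments differ by $\Omega(1/r)$.*

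**Fact 4** (Haghtalab et al., 2022). *For a finite class $\mathcal H$, $O((\log|\mathcal H|+k\log(k/\delta))/\varepsilon^2)$ on-demand samples suffice to find a distribution over $\mathcal H$ that satisfies (1) with probability at least $1-\delta$.*

## Appendix B. Proofs of the lemmas for Algorithm 1

The inequalities involving $J$ below hold when $C_0$ is large enough.

### B.1 Proof of Lemma 1

Fix $n=2^jn_0$ with $0\le j\le J$. Let $\widehat L(h)\in\mathbb R^k$ be the vector of empirical risks on the first $n$ training samples of *every* source. The function

$$\phi(z)=\exp\Big(\frac n4\sum_i(|z_i|-\varepsilon)_+^2\Big)$$

is convex. Introducing an independent ghost sample and random signs, Jensen's inequality gives

$$\mathbb E\sup_h\phi\big(\widehat L(h)-L(h)\big)\le\mathbb E\sup_h\phi\big(Z(h)\big).$$

Here $Z_i(h)$ is the average of $n$ randomly signed loss differences, each in $[-1,1]$.

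Condition on all $2kn$ examples. By the Sauer–Shelah lemma, the supremum ranges over at most $(2kn+1)^d$ labelings. For a fixed labeling, the variables $Y_i=\frac n4(|Z_i|-\varepsilon)_+^2$ are independent. Hoeffding's inequality gives $\mathbb P\{Y_i>y\}\le2\exp(-n\varepsilon^2/2-2y)$ for $y\ge0$. Therefore

$$\mathbb E\exp(Y_i)=1+\int_0^\infty\exp(y)\,\mathbb P\{Y_i>y\}\,dy\le1+2\exp(-J/2)\le1+1/k .$$

It follows that $\mathbb E\sup_h\phi(\widehat L(h)-L(h))\le3(2kn+1)^d$.

Apply Markov's inequality and a union bound over $j$. With probability at least $1-\delta/2$, for all $j\le J$ and all $h$,

$$n\sum_i\big(|\widehat L_i(h)-L_i(h)|-\varepsilon\big)_+^2\le4d\log(2kn+1)+4\log\frac{6(J+1)}\delta\le8dJ .$$

For an arbitrary assignment of levels, group the sources by level. Each of the $J+1$ groups contributes at most $8dJ$, so the total is at most $\Gamma$. ∎

### B.2 Proof of Lemma 2

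Fix a source $i$, a level $j<T$ and a round $t$. Consider a modified run on the same pre-drawn data, in which source $i$ is never allowed to leave level $j$. Let $\bar h^t$ be the hypothesis it chooses in round $t$.

In the modified run, the level-$j$ holdout set of source $i$ influences no choice of hypothesis. It is therefore independent of $\bar h^t$. By Hoeffding's inequality, it estimates $L_i(\bar h^t)$ to within $\varepsilon$, except with probability $2\exp(-2J)$.

If the real run uses this holdout set in round $t$, then source $i$ has not yet left level $j$. The two runs have agreed up to that point, so $h^t=\bar h^t$. A union bound over $(i,j,t)$ gives failure probability at most $2kT^2\exp(-2J)\le\delta/2$. ∎

## Appendix C. Proofs of the lemmas for the lower bound

### C.1 Proof of Lemma 3

Fix $\zeta$ and $\xi$. Then $W(\theta,\zeta)$ is an average of $2mb$ independent variables in $[-\Lambda,\Lambda]$. Since $\nu_0$ and $\nu_1$ have mean zero,

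$$\mathbb E[W(\theta,\zeta)\mid\xi]=\frac a2+\frac\gamma2\cdot\frac{\#\{e:\zeta_e=\xi_e\}}m .$$

By Hoeffding's inequality, a deviation of more than $\gamma/32$ in a given direction has probability at most

$$\exp\Big(-\frac{mb\gamma^2}{1024\Lambda^2}\Big)\le\exp(-m).$$

The last step uses $\Lambda/\gamma=O(\log b)$ and $b\ge b_0$.

For the planted candidate and $\zeta=\zeta^\star$, all edges agree. Thus $W\ge a/2+15\gamma/32=\lambda$, except with probability $\exp(-m)$.

For a null candidate and a fixed $\zeta$, more than $3m/4$ edges agree with probability at most $\exp(-m/8)=\exp(-2v)$. Hence

$$\max_\zeta W(\theta,\zeta)\le\frac a2+\frac{13\gamma}{32}=\lambda-\frac\gamma{16},$$

except with probability $2^v(\exp(-2v)+\exp(-m))\le2\exp(-v)$.

The total failure probability is at most $2k\exp(-v)$. The conditions $k\ge k_0$ and $d\ge(\log_2k)/c_1$ give $v\ge2\log k$, so this is at most $0.01$. ∎

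### C.2 Proof of Lemma 4

First give the observer a $\mathrm{Poisson}(2n_1)$ number of samples. The counts of labeled points are sufficient statistics, and they are independent given $\theta$. The law of the counts outside $B$ does not depend on $\theta$. Each $x\in B$ receives $\mathrm{Poisson}(\rho)$ labels, where $\rho=n_1/|B|$ satisfies $\rho\Lambda^2\le r/11$.

**Step 1: one point.** Let $N^+$ and $N^-$ be the label counts at a point with label mean $\theta$. The likelihood ratio against $\theta=0$ is $R_\theta=(1+\theta)^{N^+}(1-\theta)^{N^-}$. The Poisson generating function gives $\mathbb E_0[R_\theta R_{\theta'}]=\exp(\rho\theta\theta')$. Because the first $r$ moments agree,

$$\mathbb E_0\Big(\int R_\theta\,d(\nu_1-\nu_0)\Big)^2=\sum_{j>r}\frac{\rho^j}{j!}\Big(\int\theta^j\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{j>r}\frac{(r/11)^j}{j!}\le4\sum_{j>r}4^{-j}.$$

By the Cauchy–Schwarz inequality, the laws of the counts under $\nu_0$ and $\nu_1$ are within total variation distance $2^{-r}$.

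**Step 2: one edge.** Let $Q_+$ and $Q_-$ be the laws of the counts on $B_{e,+}\cup B_{e,-}$ given $\xi_e=1$ and $\xi_e=-1$. Their distance $\eta$ is at most $2b\,2^{-r}\le10^{-3}$. We can write $Q_\pm=(1-\eta)Q+\eta Q'_\pm$ for some probability measures $Q$ and $Q'_\pm$.

The data can therefore be generated by marking each edge independently with probability $\eta$. An unmarked edge draws from $Q$, and a marked edge draws from $Q'_{\xi_e}$.

**Step 3: the whole graph.** If the marked edges form a forest, their signs are independent and uniform under both priors. By (9), the marked edges contain a cycle with probability at most $0.04$. The two Poissonized experiments are thus within distance $0.04$.

The Poisson sample size is independent of the stream of samples, and it is at least $n_1$ with probability at least $1/2$. Total variation distance is nondecreasing in the sample size. The distance for exactly $n_1$ samples is therefore at most $0.08$. ∎

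## Appendix D. Proof of Lemma 5

Following an idea of Lepski et al. (1999), we approximate the absolute value by trigonometric functions that have unbiased estimators. We start from

$$|\mu|=\frac2\pi\int_0^\infty\frac{1-\cos(\omega\mu)}{\omega^2}\,d\omega. \tag{15}$$

All sums over $x$ below are over $x\notin S_w$. For these points, $|\mu_w(x)|\le\bar q_w(x)\le\log^2d/d$.

**Step 1: the estimator.** Let $N_i^\pm(x)$ count the occurrences of $(x,\pm1)$ in the fresh sample from source $i$. These are independent Poisson variables with means $n(q_i(x)\pm\mu_i(x))/2$. With $\mathrm i=\sqrt{-1}$, define

$$Z_x(\omega)=\prod_{i=1}^k\Big(1+\frac{\mathrm i\omega w_i}n\Big)^{N_i^+(x)}\Big(1-\frac{\mathrm i\omega w_i}n\Big)^{N_i^-(x)} .$$

The Poisson generating function and $w_i^2\le w_i$ give

$$\mathbb EZ_x(\omega)=\exp\big(\mathrm i\omega\mu_w(x)\big),\qquad\mathbb E|Z_x(\omega)|^2\le\exp\big(\omega^2\bar q_w(x)/n\big).$$

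Set $\omega_x=\sqrt{nr/\bar q_w(x)}$, which lies in $[1,d^2]$, and define

$$T_x=\frac2\pi\int_1^{\omega_x}\frac{1-\operatorname{Re}Z_x(\omega)}{\omega^2}\,d\omega .$$

The variables $T_x$ are independent.

**Step 2: bias.** By (15), $\mathbb ET_x\ge0$ and

$$0\le|\mu_w(x)|-\mathbb ET_x\le\frac{\mu_w(x)^2}\pi+\frac4{\pi\omega_x}.$$

We have $\sum_x\mu_w(x)^2\le\log^2d/d\le\varepsilon$ and $\sum_x1/\omega_x\le\sqrt{3d/(nr)}\le\sqrt3\,\varepsilon$. The total bias is therefore $O(\varepsilon)$.

**Step 3: variance.** For $\omega\le\omega_x$,

$$\operatorname{Var}(\operatorname{Re}Z_x(\omega))\le\mathbb E|Z_x(\omega)|^2-1\le\exp(r)\,\omega^2\bar q_w(x)/n .$$

Minkowski's integral inequality gives $\operatorname{Var}(T_x)\le4\exp(r)\,\bar q_w(x)\log^2d/n$. Put $\kappa=2k\log d$. Then

$$\sum_x\operatorname{Var}(T_x)\le\frac{3\varepsilon^2(d/k)^{1/4}\log^3d}d=\frac{\varepsilon^2}\kappa\cdot6\Big(\frac kd\Big)^{3/4}\log^4d\le\frac{\varepsilon^2}\kappa .$$

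The last step uses $k/d\le\varepsilon^6$ and $\log d\le c_2/\varepsilon$.

**Step 4: clipping and concentration.** Let $\bar T_x$ be $T_x$ clipped to $[-u,u]$, where $u=\varepsilon/\kappa$. The same two assumptions give $|\mathbb ET_x|\le\log^2d/d\le u/2$. Hence

$$|T_x-\bar T_x|\le\big(|T_x-\mathbb ET_x|-u/2\big)_+\le\frac{(T_x-\mathbb ET_x)^2}{2u}.$$

Clipping thus changes the total mean by at most $\varepsilon/2$. It does not increase any variance, because it is $1$-Lipschitz. Bernstein's inequality now yields

$$\mathbb P\Big\{\Big|\sum_x(\bar T_x-\mathbb E\bar T_x)\Big|>4\varepsilon\Big\}\le2\exp\Big(-\frac{16\varepsilon^2}{2\varepsilon^2/\kappa+16u\varepsilon/3}\Big)\le2\exp(-\kappa)=2d^{-2k}.$$

So $\sum_x\bar T_x$ is the required estimate. ∎

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Awasthi, P., Haghtalab, N., and Zhao, E. (2023). Open problem: The sample complexity of multi-distribution learning for VC classes. *COLT*. arXiv:2307.12135.

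Blum, A., Haghtalab, N., Procaccia, A. D., and Qiao, M. (2017). Collaborative PAC learning. *NeurIPS*.

Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2).

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2).

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Haghtalab, N., Jordan, M. I., and Zhao, E. (2022). On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*. arXiv:2210.12529.

Hanashiro, R., Shetty, A., and Jaillet, P. (2026). Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039.

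Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10).

Kapralov, M., Khanna, S., and Sudan, M. (2015). Streaming lower bounds for approximating MAX-CUT. *SODA*.

Larsen, K. G., Montasser, O., and Zhivotovskiy, N. (2024). Derandomizing multi-distribution learning. *NeurIPS*. arXiv:2409.17567.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Lu, J., Noarov, G., and Roth, A. (2026). Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.

Peng, B. (2024). The sample complexity of multi-distribution learning. *COLT*. arXiv:2312.04027.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Zhang, Z., Zhan, W., Chen, Y., Du, S. S., and Lee, J. D. (2024). Optimal multi-distribution learning. *COLT*. arXiv:2312.05134.
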